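# A Product Scaling Law for Mixture-of-Experts Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the best achievable error of a Mixture-of-Experts (MoE) model depends jointly on its active size, its total size and the number of samples. Inputs lie on an unknown $d$-dimensional $C^1$ manifold in $\mathbb R^D$. Targets range over a scale of classes, indexed by $s\in[0,1]$, that joins the Hölder ball $C^\beta$ ($s=0$) to Barron's class of order $\beta$ ($s=1$). Up to factors polynomial in $D$ and in logarithms, the minimax squared error is

$$
N_{\rm act}^{-s}\,N_{\rm tot}^{-2\beta/d}\;+\;N_{\rm act}^{-s}\,n^{-2\beta/d}\;+\;n^{-\alpha/(1+\alpha)},\qquad \alpha=s+2\beta/d .
$$

The lower bound holds for every training algorithm and every finite-precision architecture whose routing entropy is at most a small multiple of $D$, whatever its depth, attention mechanism or routing rule. The upper bound uses one shared expert and affine top-1 routing. The first term fixes the exchange rate between active and total size. The second shows that sparse models can need polynomially more data than dense ones, however they are trained.

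## 1 Introduction

An MoE Transformer has two sizes. Its total size $N_{\rm tot}$ determines memory, and its active size $N_{\rm act}$ determines the cost of a prediction. A scaling theory for these models should say (i) how much active size can be replaced by total size, (ii) whether depth or elaborate routing improves that exchange, and (iii) what the exchange costs in data.

Zoubeirou a Mayaki (2026) studies $C^\beta$ targets on a $d$-dimensional $C^1$ manifold. That work bounds the approximation error by $\min\{N_{\rm act}^{-2\beta/d},M^{-2\beta/d}\}$, where $M$ is the number of experts. In the scaling laws it derives, $M$ enters only through a logarithmic routing term. It leaves open both lower bounds and an account of the gains observed with large expert pools.

Hölder classes alone cannot settle these questions. A table of local polynomials is optimal for them, and each input reads one entry, so active size hardly matters. Barron's class behaves differently. Its members are superpositions of global features, and $N$ neurons give squared error $1/N$ in any dimension. We treat both classes and the interpolation scale between them.

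Our contributions are the following.

- **A product law for approximation.** The optimal error is $N_{\rm act}^{-s}N_{\rm tot}^{-2\beta/d}$. The dense exponent $s+2\beta/d$ therefore splits into a geometric part, which inactive parameters can supply, and a dimension-free part, which they cannot.
- **A lower bound for whole Transformers.** The bound allows adaptive routing over many layers and tokens. Such a model can have far more routing patterns than parameters, so counting patterns on a fixed $d$-dimensional domain is too weak. We first prove hardness in a thin ambient slab, and then pass a random manifold through the slab.
- **A statistical price for sparsity.** Total size is useful only up to the number of inputs seen. This gives the term $N_{\rm act}^{-s}n^{-2\beta/d}$, which remains even if the learner knows the target exactly.
- **Neural scaling laws.** We derive the model, data and compute-optimal exponents, and the point at which additional experts stop helping.

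## 2 Related Work

**Dense approximation and intrinsic dimension.** The Hölder regression rate is due to Stone (1982). Havrilla and Liao (2024) obtain it for Transformers on manifolds. Barron (1993) proved his dimension-free rate using Maurey's sampling argument (Pisier, 1981). On a flat domain, the improved dense rate $N^{-1-2\beta/d}$ appears in DeVore and Temlyakov (1995) and Siegel and Xu (2022).

**MoE: approximation and estimation.** Kratsios et al. (2024) and Wang and E (2025) give upper bounds in which experts solve local problems. Ghosh et al. (2026) prove oracle inequalities governed by total size, with a matching lower bound for linear experts. He et al. (2026) compare estimators with and without shared experts. Boix-Adserà and Rigollet (2025) and Boix-Adserà (2025) prove separations for single layers on high-dimensional inputs. They use the fact that a routing region of large measure still has high rank, and Lemma C.1 follows that idea. These works do not give a sharp joint rate in active size, total size and samples.

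**Data structures.** Lemma 3.7 is the rectangle property of asymmetric communication (Miltersen et al., 1998). Strong lower bounds for explicit problems with many probes face known barriers (Dvir et al., 2019). We avoid them by counting against a random instance, an idea that goes back to Miltersen (1993). Here the random object is the data manifold. Our upper bound combines a shared expert (Dai et al., 2024), hierarchical gating (Jordan and Jacobs, 1994) and net-based search (Krauthgamer and Lee, 2004).

**Scaling laws: dense vs. MoE.** Clark et al. (2022), Krajewski et al. (2024) and Ludziejewski et al. (2025) fit laws to trained language models. Section 5 compares their form with ours.

## 3 MoE Model and Approximation Theory

We observe $n$ i.i.d. pairs with $x_i\sim\mu$ and $y_i=f(x_i)+\zeta_i$, where $\zeta_i\sim N(0,1)$ is independent of $x_i$. Distances are in $\ell_\infty$ unless stated otherwise.

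**Definition 3.1 (Sparse architecture).** A parameter $\theta$ consists of a shared block of $\Pi_0$ bits and experts of $\Pi$ bits each. On input $x\in[0,1]^D$ the model runs $L$ stages. Each stage selects $k$ experts from a pool of $M$, and pools may overlap. The selection is a fixed measurable function of $x$, the shared block, and the indices and contents of the experts selected earlier. The output $T_\theta(x)$ is a fixed measurable function of the same data after the last stage. We set

$$
N_{\rm act}=\Pi_0+Lk\Pi,\qquad N_{\rm tot}=\text{length of }\theta,\qquad R=Lk\log(eM/k).
$$

A finite-precision MoE Transformer with $L_T$ blocks and $\ell$ tokens is an instance with $L=L_T\ell$. Its embedding, attention and router weights form the shared block. The routing entropy $R$ is then the routing term of Zoubeirou a Mayaki (2026). Dense models have $L=0$.

**Definition 3.2 (Data).** Fix $\Lambda\ge2^d$. The class $\mathcal P$ contains the probability measures on $[0,1]^D$ whose support is a compact $d$-dimensional $C^1$ submanifold, possibly with corners, and which satisfy

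$$
\Lambda^{-1}r^d\le\mu(B(x,r))\le\Lambda r^d\qquad(x\in\operatorname{supp}\mu,\ 0<r\le1).
$$

**Definition 3.3 (Targets).** Let $\|u\|_{C^\beta}$ be the Hölder norm on $[0,1]^D$. It is the largest of the sup norms of the partial derivatives of order at most $\lceil\beta\rceil-1$ and the Hölder seminorms of those of top order. The Barron norm is

$$
\|g\|_{\mathcal B}=\inf\Big\{\int(1+|\xi|_1)^\beta\,d|\lambda|(\xi)\;:\;g(x)=\int e^{i\xi\cdot x}d\lambda(\xi)\text{ on }[0,1]^D\Big\}.
$$

For $s\in[0,1]$, the class $\mathcal F_s$ contains the real functions $f$ such that, for every $t\ge1$, one can write $f=g+u$ with $g$ real, $\|g\|_{\mathcal B}\le t^{1-s}$ and $\|u\|_{C^\beta}\le t^{-s}$.

This is the usual real interpolation scale. The class $\mathcal F_0$ is the Hölder ball up to a constant, and $\mathcal F_1$ is the closed Barron ball. Throughout,

$$
\gamma=\frac{2\beta}{d},\qquad \alpha=s+\gamma,\qquad \alpha_D=\frac{\alpha}{1+\alpha}.
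$$

Constants $c,C$ depend only on $(d,\beta,\Lambda)$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polynomial in $D$, $R$, $\log N_{\rm tot}$ and, for statements about learning, $\log(en)$. Budgets satisfy $3\le N_{\rm act}\le N_{\rm tot}$. The architecture may depend on the budgets but not on $\mu$ or $f$.

### 3.1 Approximation Bounds

**Theorem 3.4 (Upper bound).** *There is $K=C(D\log N_{\rm tot})^C$ such that, whenever $N_{\rm act}\ge K$, some architecture within the budgets $(N_{\rm act},N_{\rm tot})$ satisfies*

$$
\min_\theta\ \sup_{x\in\operatorname{supp}\mu}|T_\theta(x)-f(x)|^2\le\tilde O\big(N_{\rm act}^{-s}N_{\rm tot}^{-\gamma}\big)\qquad\text{for all }\mu\in\mathcal P,\ f\in\mathcal F_s .
$$

*It uses affine top-1 routers and has $R\le C\log^2N_{\rm tot}$. If $N_{\rm tot}\le N_{\rm act}^2/K$, one routed layer suffices.*

*Proof sketch.* A shared cosine network with $N$ units leaves a residual of Hölder norm about $N^{-s/2}$. Routed experts store Taylor polynomials of this residual. The proof is in Appendix B. ∎

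The router is counted in $N_{\rm act}$, and a forward pass takes $\tilde O(N_{\rm act})$ operations.

**Theorem 3.5 (Lower bound).** *Fix any architecture with $D\ge d+C(R+\log N_{\rm act})$. Put $\bar N=N_{\rm act}+R$ and*

$$
\Delta(J)=\frac{c\,\bar N^{-s}J^{-\gamma}}{(\log\bar N)^{2\beta}\,\big(D\log(\bar NJ)\big)^{1-s}} .
$$

1. *There are $f\in\mathcal F_s$ and $\mu\in\mathcal P$ with $\min_\theta\|T_\theta-f\|^2_{L^2(\mu)}\ge\Delta(N_{\rm tot})$.*
2. *There is $f\in\mathcal F_s$ such that every rule that chooses $\hat\theta$ from $n$ samples, even one that knows $f$, has $\mathbb E\|T_{\hat\theta}-f\|^2_{L^2(\mu)}\ge\Delta(n)$ for some $\mu\in\mathcal P$.*

*For an arbitrary $D>d$, both statements hold with $\Delta(J)=\tilde\Omega\big(\bar N^{-s}J^{-\gamma}(\bar Ne^{R})^{-2\beta/(D-d)}\big)$.*

*Proof sketch.* Consider a slab of thickness $J^{-1/d}$ around a flat manifold. On any routing region of non-negligible measure, a random sum of $C\bar N$ waves in the normal directions has too many degrees of freedom for the active bits. Hence every $\theta$ fails on a constant fraction of the slab. Now give each of $CJ$ patches of the manifold an independent random displacement within the slab. Neither $J$ bits nor $J$ samples can adapt to so many displacements. The proof is in Appendix C. ∎

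For Barron's class the first bound does not depend on $D$. The last assertion covers fixed ambient dimension. For fixed $L$ and $k$, it gives the exponents of Theorem 3.4 up to $O(1/D)$.

### 3.2 MoE Generalization Bound

Let $\mathcal E$ be the minimax risk

$$
\mathcal E=\inf\ \sup_{\mu\in\mathcal P,\ f\in\mathcal F_s}\mathbb E\|T_{\hat\theta}-f\|_{L^2(\mu)}^2 ,
$$

where the infimum runs over architectures within the budgets $(N_{\rm act},N_{\rm tot},R)$ and over all learning rules.

**Theorem 3.6 (Joint law).** *If $N_{\rm act}\ge K$ and $C\log^2N_{\rm tot}\le R\le(D-d)/C$, then*

$$
\mathcal E=\tilde\Theta\Big(\underbrace{N_{\rm act}^{-s}N_{\rm tot}^{-\gamma}}_{\text{approximation}}+\underbrace{N_{\rm act}^{-s}\,n^{-\gamma}}_{\text{locating the data}}+\underbrace{n^{-\alpha_D}}_{\text{estimation}}\Big).\tag{1}
$$

*Proof sketch.* For the upper bound, fit a dense model, project it onto $\mathcal F_s$, and compress the result using the observed inputs as centers. The lower bound combines Theorem 3.5 with Assouad's lemma. The proof is in Appendix D. ∎

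Theorem 3.5 uses the structure of an architecture only through the following fact.

**Lemma 3.7 (Local pieces).** *Every architecture has a collection of at most $e^R2^{N_{\rm act}}$ pairs $(U,G)$, with $U\subset[0,1]^D$ and $G:U\to\mathbb R$, such that the following holds. For each $\theta$, at most $e^R$ of these pairs have sets $U$ that partition the cube, with $T_\theta=G$ on each $U$.*

*Proof.* There are at most $\binom Mk^L\le e^R$ routing patterns. By induction over stages, the set of inputs that follow a pattern $\pi$ depends on $\theta$ only through the shared block and the experts in $\pi$. The same is true of the output on that set. These blocks contain at most $N_{\rm act}$ bits. ∎

**Scope and interpretation.** The quantity $N_{\rm act}+R$ counts pieces. It does not count whole functions, because the pattern varies with the input. In particular, an estimation term $\tilde O((N_{\rm act}+R)/n)$, of the kind stated in Theorem 3.4 of Zoubeirou a Mayaki (2026), cannot hold for these architectures. With $s=0$, $N_{\rm tot}=n$ and $N_{\rm act}=K$, it would combine with our Theorem 3.4 to beat Stone's rate.

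## 4 Neural Scaling Laws

We work under the hypotheses of Theorem 3.6 and suppress the factors hidden in $\tilde\Theta$. Exponents refer to the regime in which $D$ grows more slowly than any power of the budgets.

### 4.1 Data Scaling

Suppose total size is no constraint. By (1), the number of samples needed for squared error $\varepsilon$ is

$$
n(\varepsilon)\asymp\varepsilon^{-1/\alpha_D}+\big(\varepsilon N_{\rm act}^{s}\big)^{-1/\gamma}.
$$

The first term is the sample complexity of a dense model. The second can dominate exactly when $\alpha_D>\gamma$, that is, when $s(1-\gamma)>\gamma^2$. In that case the dense rate $n^{-\alpha_D}$ is attainable if and only if $N_{\rm act}\gtrsim n^{(\alpha_D-\gamma)/s}$.

For example, take $s=\beta=1$ and $d=32$. A dense model of size $\varepsilon^{-16/17}$ needs $\varepsilon^{-33/17}$ samples. A model of active size $\varepsilon^{-1/2}$ can reach the same error, but it needs $\varepsilon^{-8}$ samples. The extra samples serve only to place the experts on the manifold.

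### 4.2 Model Scaling

With ample data, an MoE matches a dense model of size

$$
N_{\rm eq}=N_{\rm act}^{\,s/\alpha}\,N_{\rm tot}^{\,\gamma/\alpha}.
$$

In terms of the expansion ratio $E=N_{\rm tot}/N_{\rm act}$, the error is $N_{\rm act}^{-\alpha}E^{-\gamma}$. At fixed $E$ the exponent in active size is the dense one, and the expert pool contributes a power of $E$.

For a single routing decision, the law already holds on a flat domain.

**Proposition 4.1 (Flat data).** *Let $D\ge d$ be arbitrary and let $\mu$ be uniform on $[0,1]^d\times\{0\}$. For every architecture, some $f\in\mathcal F_s$ has*

$$
\min_\theta\|T_\theta-f\|_{L^2(\mu)}^2\ge\tilde\Omega\big(\bar N^{-\alpha}e^{-\gamma R}\big).
$$

*For one top-1 layer this is $\tilde\Omega(N_{\rm act}^{-\alpha}M^{-\gamma})$.*

### 4.3 Power-law vs. Saturated Regime

**Proposition 4.2 (Data near a manifold).** *Enlarge $\mathcal P$ to all measures on the cube supported within distance $\sigma\in[0,1]$ of the support of a member of $\mathcal P$. The optimal worst-case approximation error becomes*

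$$
\tilde\Theta\big(N_{\rm act}^{-s}(N_{\rm tot}^{-1/d}+\sigma)^{2\beta}\big).
$$

Additional experts thus stop helping at $N_{\rm tot}\approx\sigma^{-d}$. Once $N_{\rm act}$ reaches that size, sparsity gives no polynomial advantage.

### 4.4 Compute-optimal Trade-offs

**Proposition 4.3.** *Under the budget $\mathcal C=nN_{\rm act}$, the optimal risk is $\mathcal C^{-\alpha_C}$, where*

$$
\alpha_C=\begin{cases}\big(1+\frac2\alpha-\frac\gamma s\big)^{-1},&\gamma<\min(s,\alpha_D),\\[2pt] \min(\gamma,\alpha_D),&\text{otherwise.}\end{cases}
$$

*In the first case the optimum has $N_{\rm act}\asymp n^{(\alpha_D-\gamma)/s}$ and requires $N_{\rm tot}\gtrsim n$. In all cases $\alpha_C$ exceeds the dense exponent $(1+2/\alpha)^{-1}$.*

Appendix E proves Propositions 4.1–4.3.

## 5 Comparison to Empirical Scaling Laws

We report no experiments and compare functional forms only. Clark et al. (2022) fit a product of powers of model size and expert count, with gains that saturate in the number of experts and shrink for large models. Ludziejewski et al. (2025) also multiply the active-size term by a power of the expert count. Section 4.2 gives this product form, and Proposition 4.2 gives one mechanism for both kinds of diminishing returns.

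The theory suggests a test that needs no estimate of $d$ or $\beta$. With ample data, the exponents of active and total size should add up to the dense exponent. The granularity effect of Krajewski et al. (2024) is not resolved by (1), since powers of $k$ lie within the hidden factors.

## 6 Discussion and Limitations

Our bounds match only up to powers of $D$ and of logarithms. They determine exponents and do not predict the loss of a particular network. We assume finite-precision weights, and the case of routing entropy much larger than $D$ remains open.

The hard manifolds are smooth graphs of bounded slope, but their curvature grows with the budget. If their $C^\nu$ norm must stay bounded, the same proof with displacement $cm^{-\nu}$ in Appendix C gives Theorem 3.5 with $\nu\gamma$ in place of $\gamma$. We do not know the exact exponent for deep models on such manifolds when $\nu>1$.

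The estimator in Theorem 3.6 is not computationally efficient. Proposition 4.3 is therefore a statement about the proxy $nN_{\rm act}$. Its lower bound applies to gradient training, but we do not show that gradient training attains it.

## 7 Conclusion

On manifold data, stored parameters and observed inputs determine the resolution at which a sparse model can specialize. Structure below that resolution has to be represented by parameters that are read on each input. For targets between the Hölder and Barron classes these two effects multiply, and the resulting law (1) is minimax optimal over finite-precision architectures with routing entropy at most a small multiple of the ambient dimension.

## References

- Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory* 39.
- Boix-Adserà, E. (2025). Secret mixtures of experts inside your LLM. Preprint.
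- Boix-Adserà, E. and Rigollet, P. (2025). The power of fine-grained experts. arXiv:2505.06839.
- Clark, A. et al. (2022). Unified scaling laws for routed language models. *ICML*.
- Dai, D. et al. (2024). DeepSeekMoE. *ACL*.
- DeVore, R. and Temlyakov, V. (1995). Nonlinear approximation by trigonometric sums. *J. Fourier Anal. Appl.* 2.
- Dvir, Z., Golovnev, A. and Weinstein, O. (2019). Static data structure lower bounds imply rigidity. *STOC*.
- Ghosh, S., Nguyen, H. and Rinaldo, A. (2026). Sparsity saves compute, not samples. arXiv:2610.15039.
- Havrilla, A. and Liao, W. (2024). Understanding scaling laws with statistical and approximation theory for transformer neural networks on intrinsically low-dimensional data. *NeurIPS*.
- He, S., Yang, B., Hu, J., Gao, Z. and Yang, Y. (2026). Towards a statistical understanding of mixture-of-experts. arXiv:2609.03501.
- Jordan, M. and Jacobs, R. (1994). Hierarchical mixtures of experts and the EM algorithm. *Neural Computation* 6.
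- Krajewski, J. et al. (2024). Scaling laws for fine-grained mixture of experts. arXiv:2402.07871.
- Kratsios, A. et al. (2024). Approximation rates and VC-dimension bounds for (P)ReLU MLP mixture of experts. Preprint.
- Krauthgamer, R. and Lee, J. R. (2004). Navigating nets. *SODA*.
- Ludziejewski, J. et al. (2025). Joint MoE scaling laws. *ICML*.
- Miltersen, P. B. (1993). The bit probe complexity measure revisited. *STACS*.
- Miltersen, P. B., Nisan, N., Safra, S. and Wigderson, A. (1998). On data structures and asymmetric communication complexity. *J. Comput. Syst. Sci.* 57.
- Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- Siegel, J. and Xu, J. (2022). High-order approximation rates for shallow neural networks with cosine and ReLU$^k$ activation functions. *Appl. Comput. Harmon. Anal.* 58.
- Stone, C. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.
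- Wang, M. and E, W. (2025). On the expressive power of mixture-of-experts for structured complex tasks. arXiv:2505.24205.
- Zoubeirou a Mayaki, M. (2026). Generalization and scaling laws for mixture-of-experts transformers. arXiv:2604.09175.

## Appendix A. Additional Preliminaries

A *unit wave* is a function $a\cos(\xi\cdot x+\phi)$ with $|a|\le(1+|\xi|_1)^{-\beta}$. Its *bandwidth* is $1+|\xi|_1$. The $\epsilon_i$ are independent uniform signs. Taking $t=1$ in Definition 3.3 shows that $|f|\le2$ on $\mathcal F_s$.

**Lemma A.1.** *If $\psi_1,\dots,\psi_N$ are unit waves of bandwidth at most $W$, then*

$$
\mathbb E\Big\|\sum_i\epsilon_i\psi_i\Big\|_{C^\beta}\le C\sqrt{ND\log(eNW)} .
$$

*Proof.* Let $q=\lceil\beta\rceil-1$ and $\kappa=\beta-q$. The norm is bounded by the supremum of the absolute values of the functionals $u\mapsto\partial^ju(x)$, for $|j|\le q$, and

$$
u\mapsto\frac{\partial^ju(x+th)-\partial^ju(x)}{t^\kappa}=t^{1-\kappa}\int_0^1h\cdot\nabla\partial^ju(x+vth)\,dv,\qquad|j|=q.
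$$

Here $x\in[0,1]^D$, $|h|_\infty\le1$ and $0<t\le1$. The left-hand form shows that each functional is at most 2 on a unit wave. The right-hand form shows that rounding $(x,h,t)$ to a grid of mesh $(eNW)^{-C}$ changes its value on each $\psi_i$ by at most $1/N$. There are at most $\exp(CD\log(eNW))$ grid functionals. The maximal inequality for sub-Gaussian variables finishes the proof. ∎

**Lemma A.2.** *Let $\chi_i=\cos(\xi_i\cdot x+\phi_i)$, for $i\le N$, have bandwidth at most $W$. For a small $c\le1$, put*

$$
\tau(N,W)=c\,W^{-\beta}N^{-(1+s)/2}\big(D\log(eNW)\big)^{-(1-s)/2}.
$$

*Then $\tau\sum_i\epsilon_i\chi_i\in\mathcal F_s$ with probability at least $0.99$.*

*Proof.* If $\|f\|_{\mathcal B}^s\|f\|_{C^\beta}^{1-s}\le1$, then for each $t$ either $\|f\|_{\mathcal B}\le t^{1-s}$ or $\|f\|_{C^\beta}\le t^{-s}$. Such an $f$ lies in $\mathcal F_s$. The sum $\sum\epsilon_i\chi_i$ has Barron norm at most $NW^\beta$. By Lemma A.1 and Markov's inequality, its Hölder norm is at most $CW^\beta\sqrt{ND\log(eNW)}$ with probability $0.99$. ∎

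**Lemma A.3.** *For $N,W\ge1$, every $f\in\mathcal F_s$ can be written as $g+u+v$. Here $g$ is a sum of $N$ cosines of bandwidth at most $W$ and amplitude at most 2, and*

$$
\|u\|_{C^\beta}\le CN^{-s/2}\sqrt{D\log(eNW)},\qquad\|v\|_\infty\le2\sqrt N\,W^{-\beta}.
$$

*Proof.* Take the decomposition $f=g_0+u_0$ at $t=\sqrt N$. By the definition of the Barron norm, $g_0=2t^{1-s}\,\mathbb E\psi$ for a random unit wave $\psi$. Let $\psi'=\psi$ if its bandwidth is at most $W$, and $\psi'=0$ otherwise. Set $v=2t^{1-s}\mathbb E(\psi-\psi')$. Let $g$ be $2t^{1-s}$ times the average of $N$ independent copies of $\psi'$. Symmetrization and Lemma A.1 give

$$
\mathbb E\|g_0-v-g\|_{C^\beta}\le Ct^{1-s}\sqrt{D\log(eNW)/N}.
$$

Fix a realization that meets this bound, and put $u=u_0+g_0-v-g$. ∎

## Appendix B. Proof of Theorem 3.4

**Lemma B.1.** *Let $N,J\ge1$ and $H\ge0$ be integers. Put $r=J^{-1/d}$ and $K_0=C(D\log(eNJ))^C$. There is an architecture with $L=H$, $k=1$, $|T_\theta|\le2$ and*

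$$
M\le CJ^{H/(H+1)},\qquad\Pi\le K_0J^{1/(H+1)},\qquad\Pi_0\le K_0\big(N+J^{1/(H+1)}\big)
$$

*that has the following property. Let $f\in\mathcal F_s$ and $\mu\in\mathcal P$, and let $X\subset\operatorname{supp}\mu$ be finite and $r$-dense in $\operatorname{supp}\mu$. From $f$ and $X$ alone one can choose $\theta$ so that $|T_\theta-f|^2\le K_0N^{-s}J^{-\gamma}$ at every point of the cube within distance $r$ of $\operatorname{supp}\mu$.*

*Proof.* **Step 1: the shared expert.** Apply Lemma A.3 with $W=(NJ^{\gamma/2})^{1/\beta}$, so that $|v|\le2N^{-1/2}J^{-\gamma/2}$. Store $g$ in the shared block.

**Step 2: nets.** Round $X$ to a dyadic grid, moving each point by at most $r/4$. For $0\le l\le H+1$, put $r_l=r^{l/(H+1)}$. Let $\mathcal N_l$ be a maximal subset of the rounded points with mutual distances greater than $r_l$. In particular $\mathcal N_0$ is a single point.

The balls of radius $r_l/4$ about the corresponding original points are disjoint. Definition 3.2 therefore gives $|\mathcal N_l|\le Cr_l^{-d}$. For $a\in\mathcal N_l$ with $l\le H$, define its *list* to be the points of $\mathcal N_{l+1}$ within distance $8\sqrt D\,r_l$ of $a$. The same volume comparison bounds the length of a list by

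$$
C(\sqrt D\,r_l/r_{l+1})^d=CD^{d/2}J^{1/(H+1)}.
$$

**Step 3: routing.** Store the list of $\mathcal N_0$ in the shared block. The experts of stage $l$ are indexed by $\mathcal N_l$, and each stores the coordinates and indices of the points in its list. An entry belonging to $\mathcal N_{H+1}$ also carries the Taylor polynomial of $u$ at that point, of degree $\lceil\beta\rceil-1$.

From the current list, select the entry $a$ that maximizes the affine score $2a\cdot x-|a|_2^2$. This is the entry nearest to $x$ in Euclidean distance.

If $x$ is within $r$ of the support, then each $\mathcal N_l$ has a point within $4r_l$ of $x$. Any Euclidean-nearest point $a_l\in\mathcal N_l$ is thus within $4\sqrt D\,r_l$ of $x$. Consequently the list of $a_l$ contains every Euclidean-nearest point of $\mathcal N_{l+1}$. By induction, the search finds a nearest point at every level.

**Step 4: output.** Return $g(x)$ plus the Taylor polynomial at $a_{H+1}$, clipped to $[-2,2]$. The error is at most

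$$
CD^{\lceil\beta\rceil}\|u\|_{C^\beta}(4\sqrt D\,r)^\beta+\|v\|_\infty .
$$

All stored numbers are polynomially bounded in $DNJ$. Rounding them to $C\log(eDNJ)$ bits preserves the claimed bound. ∎

To prove Theorem 3.4, take $K_1=C(D\log N_{\rm tot})^C$ with $C$ large, and put $K=4K_1$. Set $N=\lfloor N_{\rm act}/K_1\rfloor$ and $J=\lfloor N_{\rm tot}/K_1\rfloor$. Let $H\ge0$ be the least integer with $N^{H+1}\ge J$. Since $N\ge2$, we have $H\le\log_2J$.

The active size is at most $(H+2)K_0N\le N_{\rm act}$. The total size is at most $K_0(2N+CHJ)\le N_{\rm tot}$. The routing entropy is $H\log(eM)\le C\log^2N_{\rm tot}$. Finally, $N_{\rm tot}\le N_{\rm act}^2/K$ implies $J\le N^2$, so that $H\le1$. ∎

## Appendix C. Proof of Theorem 3.5

Fix an architecture and put $N=\lceil32(N_{\rm act}+R+2)\rceil$. For a probability measure $\nu$ on the cube, write $\nu_U=\nu(\cdot\mid U)$. Let $\chi=\cos(\xi\cdot x+\phi)$ be a random cosine with kernel $\Gamma(x,x')=\mathbb E\chi(x)\chi(x')$. Call $\chi$ *spread for $\nu$* if $\Gamma(x,x)\ge1/2$ for $\nu$-almost every $x$ and

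$$
\iint\Gamma^2\,d\nu_U\,d\nu_U\le\frac1{16N}\qquad\text{whenever }\nu(U)\ge\tfrac12e^{-R}.\tag{2}
$$

### C.1 A target on which every parameter fails

**Lemma C.1.** *There is an absolute constant $p>0$ with the following property. If $\chi$ is spread for $\nu$ and has bandwidth at most $W$, then some $f\in\mathcal F_s$ satisfies*

$$
\nu\big\{(f-T_\theta)^2\ge\tau^2N/256\big\}\ge p\quad\text{for every }\theta,\qquad\text{where }\tau=\tau(N,W).
$$

*Proof.* Let $F=\sum_{i\le N}\epsilon_i\chi_i$, where the $\chi_i$ are independent copies of $\chi$.

**Step 1: one piece.** Fix $U$ as in (2) and a function $G\in L^2(\nu_U)$. Norms and inner products in this step are those of $L^2(\nu_U)$. Let $P_i$ be the orthogonal projection onto the span of $\chi_1,\dots,\chi_{i-1}$. Put $b_i=\|\chi_i-P_i\chi_i\|$, so that $b_i\le1$. Viewing $\Gamma$ as an integral operator, we get

$$
\mathbb E[b_i^2\mid\chi_1,\dots,\chi_{i-1}]\ge\tfrac12-\operatorname{tr}(P_i\Gamma)\ge\tfrac12-\sqrt N\,\|\Gamma\|_{\rm HS}\ge\tfrac14 .\tag{3}
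$$

When $b_i>0$, let $e_i=(\chi_i-P_i\chi_i)/b_i$. These vectors are orthonormal. Given all the $\chi_j$, we have $\langle F-G,e_i\rangle=\epsilon_ib_i+a_i$, where $a_i$ depends only on $\epsilon_{i+1},\dots,\epsilon_N$. For at least one value of $\epsilon_i$ this has modulus at least $b_i$. Apply Bessel's inequality and average over $\epsilon_1,\epsilon_2,\dots$ in that order:

$$
\mathbb E_\epsilon\,e^{-\|F-G\|^2}\le\prod_i\frac{1+e^{-b_i^2}}2\le\prod_i\Big(1-\frac{b_i^2}4\Big).
$$

By (3), the expectation of the last product is at most $(15/16)^N\le e^{-N/16}$. Markov's inequality gives

$$
\mathbb P\big(\|F-G\|^2\le N/32\big)\le e^{-N/32}.\tag{4}
$$

**Step 2: all parameters.** Put $B^2=6144N$, and let $h(y)$ be $y/\tau$ clipped to $[-B,B]$. Apply (4) to $h\circ G$ for every pair $(U,G)$ of Lemma 3.7 with $\nu(U)\ge e^{-R}/2$. The union bound fails with probability at most $e^R2^{N_{\rm act}}e^{-N/32}\le e^{-2}$.

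For any $\theta$, the pieces of measure less than $e^{-R}/2$ have total measure at most $1/2$. Outside the failure event we therefore have

$$
\int(F-h\circ T_\theta)^2\,d\nu\ge N/64\qquad\text{for all }\theta.\tag{5}
$$

**Step 3: a constant fraction of inputs.** Since $\mathbb EF(x)^4\le3N^2$, we have $\int F^4d\nu\le12N^2$ with probability at least $3/4$. By Lemma A.2, $\tau F\in\mathcal F_s$ with probability at least $0.99$. Fix a realization with these two properties and (5), and set $f=\tau F$.

The set $\{|F|>B\}$ contributes at most $4B^{-2}\int F^4d\nu\le N/128$ to (5). Hence the function $(F-h\circ T_\theta)^2\mathbf 1_{\{|F|\le B\}}$ has mean at least $N/128$. It is bounded by $4B^2$, so it is at least $N/256$ on a set of measure at least $p:=N/(1024B^2)$. This is an absolute constant. Where $|F|\le B$, clipping can only reduce the error, so $|f-T_\theta|\ge\tau|F-h\circ T_\theta|$ on that set. ∎

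### C.2 Two spread families

**Lemma C.2.** *Suppose that, under $\nu$, some $q$ coordinates of $x$ form the vector $\rho z$, where $0<\rho\le1$. A cosine that is spread for $\nu$ and has bandwidth at most $W$ exists in each of the following cases.*

*(a) The vector $z$ is uniform on $\{0,1\}^q$ with $q\ge8(R+\log(128N))$, and $W=C\rho^{-1}\log N$.*

*(b) The vector $z$ is uniform on $[0,1]^q$, and $W=Cq\rho^{-1}(Ne^R)^{1/q}$.*

*Proof.* For $U$ as in (2) we have $\nu_U\le2e^R\nu$.

(a) Put $w=\lceil\log_4(32N)\rceil$ and $\chi=\cos(\pi(z_{i_1}+\dots+z_{i_w}))$, with independent uniform indices $i_1,\dots,i_w$. If $z$ and $z'$ are at Hamming distance $j$, then $\Gamma=(1-2j/q)^w$. Thus $\Gamma=1$ on the diagonal, and $|\Gamma|\le2^{-w}$ when $|j-q/2|\le q/4$. By Hoeffding's inequality, the left side of (2) is at most

$$
4^{-w}+2e^R\cdot2e^{-q/8}\le\frac1{16N}.
$$

(b) Put $Q=\lceil(8Ne^R)^{1/q}\rceil$ and $\chi=\cos(2\pi j\cdot z+\phi)$. Here $j$ is uniform on $\{0,\dots,Q-1\}^q$ and $\phi$ is an independent uniform phase. Then $\Gamma=\frac12\mathbb E_j\cos(2\pi j\cdot(z-z'))$, which equals $1/2$ on the diagonal. Parseval's identity gives $\int\Gamma^2dz'\le Q^{-q}/4$. The left side of (2) is therefore at most $e^RQ^{-q}/2\le1/(16N)$. ∎

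### C.3 From the slab to a manifold

Let $J=N_{\rm tot}$ for part 1 and $J=n$ for part 2. Let $m$ be the least integer with $m^d\ge8J/p$, and put $\rho=1/(5m)$.

Divide $[0,1]^d$ into $m^d$ equal cubes. The *core* of a cube is the concentric cube of half the side. For each cube $a$, fix a smooth $5m$-Lipschitz function $\varphi_a$ with values in $[0,1]$ that is supported inside $a$ and equals 1 on its core.

Under the main hypothesis on $D$, let $z$ be as in Lemma C.2(a), with $q=D-d$. For arbitrary $D>d$, use case (b) with the same $q$. Let $\nu$ be the law of $(t,\rho z)$, where $t$ is uniform on the union of the cores and independent of $z$. Let $f$ be given by Lemma C.1, and put $\delta=\tau^2N/256$.

Draw independent copies $Z=(z_a)$ of $z$, one for each cube. Let $\mu_Z$ be the image of Lebesgue measure under

$$
t\longmapsto\Big(t,\ \rho\sum_a\varphi_a(t)z_a\Big).
$$

Each coordinate of this map is 1-Lipschitz, so it is a smooth isometric embedding for $\ell_\infty$. A ball of radius $r\le1$ centered on its image has measure between $r^d$ and $(2r)^d$. Hence $\mu_Z\in\mathcal P$.

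Let $Y_a(\theta,z)\in[0,1]$ be the fraction of points $t$ in the core of $a$ at which $(f-T_\theta)^2(t,\rho z)\ge\delta$. For every $\theta$,

$$
m^{-d}\sum_a\mathbb E_zY_a(\theta,z)\ge p,\qquad\|T_\theta-f\|^2_{L^2(\mu_Z)}\ge2^{-d}\delta\cdot m^{-d}\sum_aY_a(\theta,z_a).\tag{6}
$$

**Part 1.** For fixed $\theta$, the variables $Y_a(\theta,z_a)$ are independent. By Chernoff's bound, their average is below $p/2$ with probability at most $e^{-pm^d/8}\le e^{-N_{\rm tot}}$. There are at most $2^{N_{\rm tot}}$ parameters. So some $Z$ makes the average at least $p/2$ for all $\theta$ simultaneously.

**Part 2.** Generate the sample from uniform points $t_1,\dots,t_n$. Condition on these points, on the noise, on the learner's randomness, and on $z_a$ for the cubes $a$ that contain a sample point. This determines $\hat\theta$, and the remaining $z_a$ keep their original distribution. At most $n$ cubes contain a sample point, so (6) gives

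$$
\mathbb E\Big[m^{-d}\sum_aY_a(\hat\theta,z_a)\Big]\ge p-nm^{-d}\ge p/2 .
$$

Some fixed $Z$ attains at least this value.

In both parts the error is at least

$$
2^{-d-1}p\,\delta=c\,W^{-2\beta}N^{-s}\big(D\log(eNW)\big)^{-(1-s)}.
$$

Substituting $N\asymp\bar N$, $\rho\asymp J^{-1/d}$ and the values of $W$ from Lemma C.2 gives the two forms of $\Delta(J)$. ∎

## Appendix D. Proof of Theorem 3.6

### D.1 Upper bound

Write $\|\cdot\|$ for the norm of $L^2(\mu)$ and $\|\cdot\|_n$ for the empirical norm. Put $\varepsilon^2=n^{-\alpha_D}$. We repeatedly use the following consequence of Jensen's inequality: if $\mathbb Ee^{V_i}\le1$ for all $i$ in a finite set $I$, then $\mathbb E\max_iV_i\le\log|I|$.

**Step 1: a dense estimate.** Let $\mathcal G$ be the set of functions computed by the architecture of Lemma B.1 with $H=0$ and $N=J=\lceil n^{1/(1+\alpha)}\rceil$. This set does not depend on $\mu$, and $\log|\mathcal G|=\tilde O(n\varepsilon^2)$. Every member of $\mathcal F_s$ is within $\eta=\tilde O(\varepsilon)$ of some member of $\mathcal G$, uniformly on $\operatorname{supp}\mu$.

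Let $\hat g$ be the least-squares estimator over $\mathcal G$. For $v=g-f$, the excess loss on one example is $v^2-2\zeta v$. Since $|v|\le4$,

$$
\mathbb Ee^{-(v^2-2\zeta v)/4}=\mathbb Ee^{-v^2/8}\le e^{-\|v\|^2/24}.
$$

The maximal inequality and the minimality of $\hat g$ give

$$
\mathbb E\|\hat g-f\|^2\le6\eta^2+\frac{24\log|\mathcal G|}n=\tilde O(\varepsilon^2).
$$

**Step 2: projection.** Choose $\tilde f$ from a countable dense subset of $\mathcal F_s$ so that $\|\tilde f-\hat g\|_n$ is within $\varepsilon$ of its infimum over $\mathcal F_s$.

For $V\in[0,1]$ we have $\mathbb Ee^{-V}\le e^{-\mathbb EV/2}$ and $\mathbb Ee^V\le e^{2\mathbb EV}$. Apply these to $V=v^2/16$ for $v\in\mathcal G-\mathcal G$. The maximal inequality gives

$$
\mathbb E\max_v\big(\|v\|^2-2\|v\|_n^2\big)+\mathbb E\max_v\big(\|v\|_n^2-2\|v\|^2\big)\le\frac{C\log|\mathcal G|}n .\tag{7}
$$

Both maxima are nonnegative. Let $g',g''\in\mathcal G$ be within $\eta$ of $\tilde f$ and $f$, respectively, on $\operatorname{supp}\mu$. Then

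$$
\|g'-\hat g\|_n\le2\eta+\varepsilon+\|g''-\hat g\|_n .
$$

Step 1 and the second term of (7) give $\mathbb E\|g''-\hat g\|_n^2=\tilde O(\varepsilon^2)$. The first term of (7) then gives $\mathbb E\|g'-\hat g\|^2=\tilde O(\varepsilon^2)$. Hence $\mathbb E\|\tilde f-f\|^2=\tilde O(\varepsilon^2)$.

**Step 3: compression.** Apply Lemma B.1 to $\tilde f$ and $X=\{x_1,\dots,x_n\}$, with

$$
J=\max\Big\{1,\Big\lfloor\min\Big(\frac{N_{\rm tot}}{K_1},\frac n{C\log(en)}\Big)\Big\rfloor\Big\}
$$

and with $N$ and $H$ chosen as in the proof of Theorem 3.4. The budgets are met as before.

Cover $\operatorname{supp}\mu$ by $CJ$ balls of radius $r/2$ centered on it, each of measure at least $c/J$. For $J>1$, the sample fails to be $r$-dense with probability at most $CJe^{-cn/J}\le1/n$. For $J=1$ it is always $r$-dense. On the failure event the loss is at most 16. Otherwise $\|T_{\hat\theta}-\tilde f\|^2\le K_0N^{-s}J^{-\gamma}$. Together with Step 2, this gives the upper bound in (1).

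### D.2 Lower bound

The hypotheses imply those of Theorem 3.5, and $R\le D\le N_{\rm act}$. That theorem gives the first two terms of (1).

For the third term, let $\mu$ be uniform on $[0,1]^d\times\{0\}$. Let $m$ be the least integer with $N:=m^d\ge n^{1/(1+\alpha)}$. Put $\tau=\tau(N,1+2\pi dm)$ and

$$
f_\epsilon(t,\cdot)=\tau\sum_{j\in\{1,\dots,m\}^d}\epsilon_j\cos(2\pi j\cdot t).
$$

These cosines are orthogonal with squared norm $1/2$, and $\tau^2\le N^{-1-\alpha}\le1/n$. Flipping one sign changes the law of the sample by Kullback–Leibler divergence $n\tau^2\le1$. By Pinsker's inequality, any estimator of $\epsilon$ makes at least $N(1-2^{-1/2})/2\ge N/7$ errors on average over uniform $\epsilon$.

By Lemma A.2, at most one percent of the $f_\epsilon$ lie outside $\mathcal F_s$. So some $f_\epsilon\in\mathcal F_s$ forces at least $N/8$ errors in expectation. Given a function estimate, estimate $\epsilon$ by the signs of its cosine coefficients. Each wrong sign contributes at least $\tau^2/2$ to the squared error. The risk is therefore at least $\tau^2N/16=\tilde\Omega(n^{-\alpha_D})$. ∎

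## Appendix E. Proof of the Neural Scaling Laws

**Proposition 4.1.** Apply Lemma C.1 to $\nu=\mu$, using Lemma C.2(b) with $q=d$ and $\rho=1$. The error is at least $p\tau^2N/256$ with $W=C(Ne^R)^{1/d}$. For one top-1 layer, $e^R=eM$. ∎

**Proposition 4.2.** For the upper bound, use Lemma B.1 with $J=\lfloor\min(N_{\rm tot}/K_1,\sigma^{-d})\rfloor$, so that $\sigma\le r$. If $\sigma\le N_{\rm tot}^{-1/d}$, the lower bound is Theorem 3.5. Otherwise, take as data distribution the law of $(t,\sigma z)$, with $t$ uniform on $[0,1]^d$ and $z$ uniform on $\{0,1\}^{D-d}$. Then apply Lemmas C.1 and C.2(a) with $\rho=\sigma$. ∎

**Proposition 4.3.** Write $N_{\rm act}=\mathcal C^x$ and $n=\mathcal C^{1-x}$, and take $N_{\rm tot}=\max(n,N_{\rm act})$. By (1), a larger total size does not help, and the risk has exponent

$$
\min\{sx+\gamma(1-x),\ \alpha_D(1-x)\}.
$$

If $\gamma\ge\min(s,\alpha_D)$, this is maximized at $x=0$. Otherwise the first expression increases in $x$, the second decreases, and they cross at $x/(1-x)=(\alpha_D-\gamma)/s$. At the crossing,

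$$
\frac1{\alpha_C}=\frac1{\alpha_D}\Big(1+\frac{\alpha_D-\gamma}s\Big)=1+\frac2\alpha-\frac\gamma s .
$$

There the middle term of (1) is of leading order, so a polynomially smaller $N_{\rm tot}$ would increase the risk.

For dense models, balancing $N^{-\alpha}$ against $n^{-\alpha_D}$ under $\mathcal C=nN$ gives the exponent $\alpha/(2+\alpha)$. This is smaller than the crossing value and smaller than $\alpha_D$. When $s\le\gamma$ it is also smaller than $\gamma$, because then $\gamma\ge\alpha/2$. ∎
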